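\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\title{Optimal Confidence Sets using a Few Negative Control Outcomes when All Instrumental Variables May Be Invalid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In Mendelian Randomization (MR), Negative Control Outcomes (NCOs) can be used to discard instrumental variables (IVs) that are associated with unobserved variables. We ask what NCOs can deliver when all $K$ candidates may be invalid, the number $r$ of unobserved variables is unknown and may exceed the number of NCOs, and the sample size $n$ may be far below $K$. Nonlinearity of the NCOs can still identify the causal effect. For every configuration of the underlying moments, we determine up to constants the shortest diameter of a uniformly valid confidence set. It is $\psi_p\psi_q$, where $\psi_j^4=\min\{1,(1+K/n)^{2j+1}/n\}$ and $p,q$ are two integers computed from the configuration. One explicit set attains this diameter without knowing $r$, $p$ or $q$. The diameter can tend to zero exactly when $n\gg K^{1-1/(2\min(p,q)+2)}$. For generic configurations, $p$ and $q$ are about $r/3$ with one NCO, but only about $\log_2r$ with two.

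\vspace{0.5cm}\noindent
{\bf Keywords}: Adaptive confidence set, Allele score, Invalid instrumental variable, Mendelian randomization, Minimax lower bound, Negative control outcome

\section{Introduction}
IV methods estimate causal effects in the presence of unmeasured covariates. In MR, many genetic variants are combined into an allele score, which is biased as an IV if the variants are associated with unmeasured phenotypes or with population structure. Standard remedies assume that a majority or a plurality of the candidates is valid (Kang et al., 2016 and Hartwig et al., 2017), or that their direct effects are unrelated to their strengths (Bowden et al., 2015).

Orihara, 2021 uses an NCO instead. The NCO is an unspecified function of a scalar unobserved variable plus an error, and the allele score is built from the candidates that are uncorrelated with it. One NCO is meant to reveal both kinds of violation. Multiple NCOs and a growing number of candidates are left as future work.

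Two kinds of violation suggest at least two unobserved variables, however. If these are polygenic, no valid candidate remains to be selected. One could make the allele score uncorrelated with each NCO, but $d$ NCOs then remove only $d$ directions of confounding. This leads to our question: {\it can a few nonlinear NCOs remove an unknown, larger number of unobserved variables, and how many subjects does this take?}

We answer it with matching upper and lower bounds. Put
\begin{align}\label{psi}
\rho=1+\frac Kn,\qquad \psi_j=\min\left\{1,\left(\frac{\rho^{2j+1}}{n}\right)^{1/4}\right\}.
\end{align}
The optimal diameter of a confidence set is of order $\psi_p\psi_q$. Roughly, $p$ counts the matrix multiplications needed to express the invalidity of the IVs through moments of the NCOs, and $q$ counts those needed to build a valid allele score and check its validity. The bounds match at each configuration of the moments, not only at the least favourable one. The required sample size is always $o(K)$, whereas the directions of a multi-index model become learnable only at sample sizes of order $K$ or more (Troiani et al., 2024).

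The closest identification results come from proximal causal inference (Miao et al., 2018 and Cui et al., 2024). Tien, 2023 uses proxies to repair confounded IVs, and Dukes et al., 2022 use negative controls with invalid IVs. Deaner, 2021 allows an unknown number of confounders in a linear model, with at least that many proxies. To our knowledge, this literature contains neither confidence sets nor lower bounds for fewer NCOs than confounders and $K\gg n$ dense IVs. With valid IVs, the familiar threshold is $\sqrt K$ (Chao and Swanson, 2005).

Several ingredients are borrowed. The identifying matrices are those of principal Hessian directions (Li, 1992). Estimating bilinear forms in matrix powers from $o(K)$ observations is due to Kong and Valiant, 2018, who also give lower bounds for estimating a residual variance. The product of two errors is familiar from doubly robust estimation (Cui et al., 2024 and Balakrishnan et al., 2023), and fourth roots from adaptive confidence balls (Robins and van der Vaart, 2006). Our optimality criterion follows Cai and Low, 2004. The new points are the two integers $p,q$, a confidence set that adapts to them, and the matching lower bound.

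Section 2 treats identification and defines $p$ and $q$. Section 3 presents the confidence set, its optimality, the effect of adding NCOs, and an extension to discrete IVs. Section 4 discusses limitations. Lemmas and proofs are in the appendices.

\section{Situations where the moments are known}
We observe $n$ i.i.d.\ copies of $(Z,T,Y,M_1,\dots,M_d)$. Here $Z\in\R^K$ contains the candidate IVs, $T$ is the treatment, $Y$ is the outcome, and $M_1,\dots,M_d$ are $d\geq1$ scalar NCOs. We take $Z$ and the NCOs to be centered and omit measured covariates. For an unobserved vector $U$ and unknown functions $m_0,\dots,m_d$, consider the model
\begin{align}\label{model}
Y=T\beta+m_0(U)+\varepsilon_0,\qquad M_a=m_a(U)+\varepsilon_a\quad(1\leq a\leq d),
\end{align}
where $\E[\varepsilon_a|Z]=0$ for $0\leq a\leq d$. No model is imposed on $T$. Define
$$
\gamma=\E[ZT],\quad \Gamma=\E[ZY],\quad w_a=\E[ZM_a],\quad H_a=\E[M_aZZ^\top],\quad \alpha=\Gamma-\beta\gamma.
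$$
The vector $\alpha$ measures the invalidity of the candidates. The selection rule of Orihara, 2021 is based on $w_1$. The next proposition explains why the matrices $H_a$ are also useful.

\begin{prop}\label{p1}
Assume (\ref{model}), that the expectations below exist, and one of the following.
\begin{enumerate}
\item (Population structure) $Z=AU+\zeta$, where $\zeta$ is centered and independent of $U$. Put $b_a=\E[m_a(U)U]$ and $B_a=\E[m_a(U)UU^\top]$.
\item (Pleiotropy) $Z\sim N(0,\Sigma)$ and $U=A_0^\top Z+\zeta$, where $\zeta$ is independent of $Z$, and the $m_a$ have bounded continuous second derivatives. Put $A=\Sigma A_0$, $b_a=\E[\nabla m_a(U)]$ and $B_a=\E[\nabla^2m_a(U)]$.
\end{enumerate}
Then $\alpha=Ab_0$, and $w_a=Ab_a$, $H_a=AB_aA^\top$ for $1\leq a\leq d$.
\end{prop}

If $A$ has full column rank and $B_1$ is nonsingular, the range of $H_1$ is the whole range of $A$ and contains $\alpha$. In the second case, one NCO with a positive definite Hessian is therefore enough, whatever the dimension of $U$. In general, put
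$$
\Lambda=\sum_{a=1}^d\left(w_aw_a^\top+H_a^2\right),\qquad \cA={\rm range}(\Lambda),\qquad r=\dim\cA,
$$
and let $\nu$ be the orthogonal projection of $\gamma$ onto $\cA^\perp$. The space $\cA$ is spanned by the $w_a$ and the ranges of the $H_a$. Our method needs only the following conditions. Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

\begin{defi}\label{d1}
For $L\geq1$, $\cP_K(L)$ is the set of laws satisfying:
\begin{description}
\item[C.1] $\Gamma-\beta\gamma\in\cA$ for some $\beta\in\R$.
\item[C.2] The nonzero eigenvalues of $\Lambda$ are at least $L^{-2}$.
\item[C.3] $\|\nu\|\geq L^{-1}$.
\item[C.4] The fourth moments of $T,Y,M_a$ are at most $L^4$, and $\E[(u^\top Z)^8]\leq L^8$ for all unit vectors $u$.
\end{description}
\end{defi}

{\it C.1} says that the NCOs cover the confounding. {\it C.2} is a strength condition on the NCOs; it replaces a lower bound on $|\E[Z_kM_1]|$ for each invalid candidate. {\it C.3} says that the IVs do not act on the treatment only through confounded directions. The covariance matrix of $Z$ is unknown, and no coordinate of $\alpha$ needs to vanish. Under these conditions $\nu^\top Z$ is a valid allele score, and
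$$
\beta=\nu^\top\Gamma/\nu^\top\gamma,\qquad |\beta|\leq\|\Gamma\|/\|\nu\|\leq L^3.
$$

When $n\ll K$, the vector $\nu$ cannot be estimated well. What can be estimated are inner products of the following vectors.

\begin{defi}\label{d2}
A word of depth $j\geq0$ is an expression $H_{a_j}\cdots H_{a_1}b$, where $b$ is one of $\gamma,\Gamma,w_1,\dots,w_d$. Let $\cV_j$ be the span of all words of depth at most $j$. Let $\cA_j$ be the span of the same words except the two words $\gamma$ and $\Gamma$. Both spaces are $\{0\}$ for $j<0$. Define
$$
p=\min\{j\geq0:\alpha\in\cA_j\},\qquad q=\min\{j\geq1:\nu\in\cV_{j-1}\}.
$$
\end{defi}

Both integers are finite. Indeed, $\Lambda\cV_j\subset\cA_{j+2}$, and the projection onto $\cA$ is a polynomial in $\Lambda$ without constant term. Applying it to $\alpha$ and $\gamma$ shows that $\alpha$ and $\gamma-\nu$ belong to some $\cA_j$.

All the moments live on the $(r+1)$-dimensional space $\cA\oplus\R\nu$. Their expression $\cS=(\gamma,\Gamma,(w_a,H_a)_{a\leq d})$ in an orthonormal basis of this space is called the {\it configuration} of the law; configurations differing by a change of basis are identified. A configuration determines $\beta,r,p,q$ and does not involve $K$. We can therefore hold it fixed while $n$ and $K$ vary.

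\section{Situations where the moments are estimated}
\subsection{The confidence set and its properties}
Fix a confidence level $1-\eta$. Write $j(x)$ for the depth of a word $x$, and put
$$
\delta_j=(\rho^{j+1}/n)^{1/2},\qquad\text{so that}\qquad\psi_j^2=\min(1,\delta_{2j}).
$$
For each integer $J\geq0$ with $2J+4\leq n$, we proceed in three steps.

\begin{description}
\item[Step 1)] Form two disjoint subsamples, each consisting of folds $0,\dots,J+1$ of size $\lfloor n/(2J+4)\rfloor$. For a word $x=H_{a_j}\cdots H_{a_1}b$ with $j\leq J+1$, replace $b$ by its sample mean on fold $0$ and $H_{a_i}$ by its sample mean on fold $i$. The two subsamples give estimates $\hat x^{(1)}$ and $\hat x^{(2)}$. Estimate $x^\top y$ by
$$
[x,y]=\tfrac12\left(\hat x^{(1)\top}\hat y^{(2)}+\hat y^{(1)\top}\hat x^{(2)}\right).
$$
\item[Step 2)] Form the following matrices, indexed by the words of depth at most $J$:
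$$
\hat G_{xy}=[x,y],\quad \hat F_{xy}=\sum_{a=1}^d\big([x,w_a][y,w_a]+[H_ax,H_ay]\big),\quad D={\rm diag}\left(\delta_{2j(x)}\right).
$$
\item[Step 3)] For $b\in\R$, let $c_b$ have entry $1$ at the word $\gamma$, entry $b$ at the word $\Gamma$, and zeros elsewhere. Let $\cC_J$ be the set of $b$ such that, for some $\kappa\geq L^{-2}$,
\begin{align}\label{lmi}
\hat G-L^2\hat F-\lambda_J\rho D\ \preceq\ \kappa c_bc_b^\top\ \preceq\ \hat G+\lambda_JD.
\end{align}
Here $\lambda_J$ is a tuning constant and $\preceq$ is the semidefinite order.
\end{description}
The proposed set is $\hat\cC=[-L^3,L^3]\cap\bigcap_J\cC_J$. For fixed $d$ and $J$, the matrices in (\ref{lmi}) have fixed size and take $O(nK)$ operations to compute.

\begin{theo}\label{t1}
There are constants $\lambda_J$, depending only on $(J,d,L,\eta)$, such that for all $n$, $K$ and $P\in\cP_K(L)$,
$$
P\left(\beta\in\hat\cC\ \text{ and }\ {\rm diam}(\hat\cC)\leq C\psi_p\psi_q\right)\geq1-\eta.
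$$
The constant $C$ depends only on $d,L,\eta$ and the configuration of $P$.
\end{theo}

The proof is in Appendix B. The right inequality in (\ref{lmi}) contributes the factor $\psi_p$, the accuracy with which the data confirm a representation of $\alpha$ by words. The left inequality contributes $\psi_q$, the accuracy with which they confirm that a score is valid. Any point of $\hat\cC$ is an estimator with the same error bound.

\subsection{Optimality at every configuration}
No other method improves the order in Theorem \ref{t1}. This remains true if the IVs are known to be independent standard normal and the links are known to be quadratic.

\begin{theo}\label{t2}
Let $\cS$ be any configuration, with integers $r,p,q$, and let $\eta\leq1/5$. There are $L_0,c>0$, depending only on $\cS$, such that the following holds for all $L\geq L_0$, $n\geq1$ and $K\geq r+3$.

Let $\mathcal Q$ consist of the laws in $\cP_K(L)$ that satisfy (\ref{model}) with $Z\sim N(0,I_K)$, with $U$ a linear function of $Z$ of dimension at most $r+2$, with $m_0$ linear, and with $m_1,\dots,m_d$ of degree at most two. If a confidence set $\cC$ has coverage at least $1-\eta$ over $\mathcal Q$, then some $P\in\mathcal Q$ with configuration $\cS$ satisfies
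$$
P\left({\rm diam}(\cC)\geq c\,\psi_p\psi_q\right)\geq1/2.
$$
\end{theo}

The proof is in Appendix B. Write $j_1=\min(p,q)$ and $j_2=\max(p,q)$. By the two theorems, the optimal diameter has order
$$
\begin{cases}
1,& n\leq K^{1-1/(2j_1+2)},\\
(K^{2j_1+1}/n^{2j_1+2})^{1/4},& K^{1-1/(2j_1+2)}\leq n\leq K^{1-1/(2j_2+2)},\\
(K^{p+q+1}/n^{p+q+2})^{1/2},& K^{1-1/(2j_2+2)}\leq n\leq K,\\
n^{-1/2},& n\geq K.
\end{cases}
$$
In particular, it tends to zero if and only if $n/K^{1-1/(2j_1+2)}\to\infty$.

For example, take one NCO and one unobserved variable, with $w_1\neq0$. Then $(p,q)=(0,1)$, and the threshold is $K^{1/2}$. Next take one NCO and two unobserved variables, such as a phenotype and an ancestry component. If $w_1$ and $\alpha$ are linearly independent and $H_1$ has rank two, then $(p,q)=(1,1)$, and the threshold is $K^{3/4}$.

\subsection{The value of a second NCO}
To describe typical configurations, fix $r\geq1$, $\beta$ and $\nu\neq0$, and identify $\nu^\perp\subset\R^{r+1}$ with $\R^r$. The remaining parameters are the vectors $\gamma-\nu,\alpha,w_1,\dots,w_d\in\R^r$ and the symmetric $r\times r$ matrices $H_1,\dots,H_d$.

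\begin{prop}\label{p2}
Let $j_0$ be the least $j\geq0$ with $(d+2)(1+d+\dots+d^j)\geq r$. For Lebesgue almost all values of these parameters, both $p$ and $q-1$ belong to $\{j_0,j_0+1\}$.
\end{prop}

For $d=1$ we have $j_0=\lceil r/3\rceil-1$, whereas $j_0=\log_dr+O(1)$ for $d\geq2$. Hence the generic threshold is
$$
K^{1-1/\{2r/3+O(1)\}}\ \text{ with one NCO},\qquad K^{1-1/\{2\log_dr+O(1)\}}\ \text{ with $d\geq2$ NCOs}.
$$
The difference arises because the matrices of different NCOs do not commute, so that the number of distinct words grows exponentially with the depth.

\subsection{Discrete instruments extension}
The second case of Proposition \ref{p1} assumes normal IVs. For independent genetic variants with small individual effects, its conclusion holds accurately enough for our purpose.

\begin{prop}\label{p3}
Assume (\ref{model}), C.4 and $K\geq n$. Let the $Z_k$ be independent with variance one and $|Z_k|\leq L$. Let $U=A^\top Z+\zeta$, where $\zeta$ is independent of $Z$ and every row of $A$ has norm at most $LK^{-1/2}$. Suppose that the derivatives of $m_0,\dots,m_d$ of orders one to three have norm at most $L$. Put
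$$
\Gamma^*=\beta\gamma+A\E[\nabla m_0(U)],\quad w_a^*=A\E[\nabla m_a(U)],\quad H_a^*=A\E[\nabla^2m_a(U)]A^\top.
$$
If $(\gamma,\Gamma^*,w_a^*,H_a^*)$ satisfies C.1--C.3 with this $\beta$, then the conclusion of Theorem \ref{t1} holds with the starred configuration, after enlarging the constants $\lambda_J$.
\end{prop}

\section{Conclusions and Future Works}
A few nonlinear NCOs can correct for a larger and unknown number of unobserved variables, even when no candidate IV is valid. The cost is described, up to constants, by the two integers $p$ and $q$, and one confidence set attains the optimal order at every configuration.

Three limitations remain. First, the method needs the bound $L$. Its tuning constants come from Chebyshev's inequality and are conservative, and we have not evaluated it numerically. Secondly, Theorem \ref{t2} concerns the mean independent errors of (\ref{model}). If the errors are fully independent of $(Z,U)$, centered transformations of the NCOs are again NCOs. They can be added to the list in Theorem \ref{t1}, but we do not determine the optimal diameter in that smaller model. Thirdly, the matrices $H_a$ require individual level data, and we have no version for ordinary summary statistics.

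\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. {\it IEEE Trans. Inform. Theory}, 64.
\item Bowden, J., Davey Smith, G. and Burgess, S. (2015). Mendelian randomization with invalid instruments: effect estimation and bias detection through Egger regression. {\it Int. J. Epidemiol.}, 44.
\item Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. {\it Ann. Statist.}, 32.
\item Chao, J. C. and Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. {\it Econometrica}, 73.
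\item Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. {\it J. Amer. Statist. Assoc.}, 119.
\item Deaner, B. (2021). Many proxy controls. arXiv:2110.03973.
\item Dukes, O., Richardson, D. B., Shahn, Z., Robins, J. M. and Tchetgen Tchetgen, E. (2022). Using negative controls to identify causal effects with invalid instrumental variables. arXiv:2204.04119.
\item Hartwig, F. P., Davey Smith, G. and Bowden, J. (2017). Robust inference in summary data Mendelian randomization via the zero modal pleiotropy assumption. {\it Int. J. Epidemiol.}, 46.
\item Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. {\it J. Amer. Statist. Assoc.}, 111.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
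\item Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. {\it J. Amer. Statist. Assoc.}, 87.
\item Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. {\it Biometrika}, 105.
\item Orihara, S. (2021). Valid instrumental variables selection methods using negative control outcomes and constructing efficient estimator. arXiv:2102.12225.
\item Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. {\it Ann. Statist.}, 34.
\item Tien, C. (2023). Relaxing instrument exogeneity with common confounders. arXiv:2301.02052.
\item Troiani, E., Dandi, Y., Defilippis, L., Zdeborov\'a, L., Loureiro, B. and Krzakala, F. (2024). Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.
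\end{list}}

\appendix
\section{Lemmas}
\begin{lemm}\label{l1}
Under C.4, for all words $x,y$ of depth at most $J+1$,
$$
\E\left[([x,y]-x^\top y)^2\right]\leq C\delta_{j(x)+j(y)}^2,
$$
where $C$ depends only on $J$ and $L$.
\end{lemm}

The next lemma controls how new data change the overlap of two posterior draws. Second moment bounds on overlaps are standard (e.g., Banks et al., 2018). We apply this conditional form repeatedly, because a single application does not give the exponents in Theorem \ref{t2}.

\begin{lemm}\label{l2}
Let $\xi$ be a latent variable with finitely many values. Let $X_0$ and $X_1$ be observations that are independent given $\xi$, and let $X_1$ have conditional density $\cL_\xi$ with respect to a probability measure $Q$. Put $\cK(\xi,\xi')=\E_Q[\cL_\xi\cL_{\xi'}]$. Write $\E_0$ for the expectation over $X_0$ and two independent draws $\xi,\xi'$ from the posterior given $X_0$. Define $\E_1$ likewise from $(X_0,X_1)$. Then, for every $R(\xi,\xi')\geq0$,
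$$
\E_1[R]\leq\left(\E_0[R^2\cK]\right)^{1/2},\qquad 1+\chi^2\left(P_{X_0,X_1}\,\|\,P_{X_0}\otimes Q\right)=\E_0[\cK].
$$
\end{lemm}

\begin{lemm}\label{l3}
Let $0\leq\mu\leq1$. For $x\in\R^n$ and a unit vector $e\in\R^K$, let $\cL_{x,e}$ be the density of $\bigotimes_{i=1}^nN(\mu x_ie/2,\ I_K-\mu^2ee^\top/4)$ with respect to $Q=N(0,I_K)^{\otimes n}$. Then
$$
\log\E_Q[\cL_{x,e}\cL_{x',e'}]\leq\mu^2|e^\top e'|\,|x^\top x'|+n(e^\top e')^2.
$$
\end{lemm}

\section{Proofs}
\subsection{Proof of Proposition \ref{p1}}
The errors $\varepsilon_a$ do not contribute to any of the moments, and $\E[m_a(U)]=0$ for $a\geq1$. In the first case, substitute $Z=AU+\zeta$. Terms linear in $\zeta$ vanish because $\zeta$ is centered, and the quadratic term is $\E[m_a(U)]\E[\zeta\zeta^\top]=0$. In the second case, condition on $\zeta$ and apply Stein's identities
$$
\E[g(Z)Z]=\Sigma\E[\nabla g(Z)],\qquad\E[g(Z)(ZZ^\top-\Sigma)]=\Sigma\E[\nabla^2g(Z)]\Sigma
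$$
to $g(z)=m_a(A_0^\top z+\zeta)$. Then average over $\zeta$. \qed

\subsection{Proof of Lemma \ref{l1}}
For unit vectors $u,v$, H\"older's inequality gives $\E[M_a^2(u^\top Z)^2(v^\top Z)^2]\leq L^6$ and $\E[V^2(u^\top Z)^2]\leq L^4$ for $V\in\{T,Y,M_a\}$. In particular, the $H_a$ and all words under consideration have bounded norm. By independence of the folds, $\E[\hat x]=x$. We claim that a word of depth $j$ satisfies
$$
\|{\rm Cov}(\hat x)\|\leq C\rho^j/n,\qquad\E\|\hat x\|^2\leq C\rho^{j+1}.
$$
The second bound follows from the first, since $\E\|\hat x\|^2\leq\|x\|^2+K\|{\rm Cov}(\hat x)\|$. The first is immediate for $j=0$. If it holds at depth $j$, conditioning on $\hat x$ gives
$$
{\rm Var}(u^\top\hat H_a\hat x)\leq\frac Cn\E\|\hat x\|^2+{\rm Var}(u^\top H_a\hat x)\leq\frac{C\rho^{j+1}}n,
$$
which proves the claim. Finally, $\hat x^{(1)\top}\hat y^{(2)}$ is unbiased for $x^\top y$, with variance at most
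$$
\|{\rm Cov}(\hat x)\|\,\E\|\hat y\|^2+\|x\|^2\|{\rm Cov}(\hat y)\|\leq C\rho^{j(x)+j(y)+1}/n.
$$
The same holds with $x$ and $y$ exchanged. \qed

\subsection{Proof of Theorem \ref{t1}}
{\it Estimation error.} Let $\Phi$ be the matrix whose columns are the words of depth at most $J$, and put $G=\Phi^\top\Phi$, $F=\Phi^\top\Lambda\Phi$. By Lemma \ref{l1} and Chebyshev's inequality, there is $t_J\geq1$, depending only on $(J,d,L,\eta)$, such that with probability at least $1-2^{-J-1}\eta$,
\begin{align}\label{good}
|[x,y]-x^\top y|\leq t_J\delta_{j(x)+j(y)}\quad\text{for all words of depth at most }J+1.
\end{align}
We work on the intersection of these events over $J$, which has probability at least $1-\eta$. Note that $\delta_{j(x)+j(y)}=(D_{xx}D_{yy})^{1/2}$, and that $\delta_i$, $\delta_j$ and $\delta_i\delta_j$ are all at most $\delta_{i+j+2}=\rho\delta_{i+j}$. Hence
$$
|(\hat G-G)_{xy}|\leq t_J(D_{xx}D_{yy})^{1/2},\qquad|(\hat F-F)_{xy}|\leq Ct_J^2\rho(D_{xx}D_{yy})^{1/2},
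$$
where $C$ depends only on $(J,d,L)$. The size of these matrices depends only on $J$ and $d$. We can therefore choose $\lambda_J$ so that
\begin{align}\label{order}
\pm(\hat G-G)\preceq\lambda_JD,\qquad\pm\{(\hat G-L^2\hat F)-(G-L^2F)\}\preceq\lambda_J\rho D.
\end{align}

{\it Coverage.} Let $\Pi$ be the projection onto $\cA^\perp$. By {\it C.2}, $I-L^2\Lambda\preceq\Pi\preceq I$. By {\it C.1}, $\Pi\gamma=\nu$ and $\Pi\Gamma=\beta\nu$, and $\Pi$ annihilates all other words. Thus
$$
G-L^2F\ \preceq\ \Phi^\top\Pi\Phi=\|\nu\|^2c_\beta c_\beta^\top\ \preceq\ G.
$$
By (\ref{order}) and {\it C.3}, $(b,\kappa)=(\beta,\|\nu\|^2)$ satisfies (\ref{lmi}) for every $J$. So $\beta\in\hat\cC$.

{\it Diameter.} Take $J=\max(p,q-1)$ and write $\lambda=\lambda_J$. If $n<2J+4$ or $\delta_0>1$, then $\psi_p\psi_q$ is bounded below and ${\rm diam}(\hat\cC)\leq2L^3$ suffices. Otherwise, let $(b,\kappa)$ satisfy (\ref{lmi}) and put $\Delta=b-\beta$. By (\ref{order}),
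\begin{align}\label{sand}
G-L^2F-2\lambda\rho D\ \preceq\ \kappa c_bc_b^\top\ \preceq\ G+2\lambda D.
\end{align}

We use three coefficient vectors, which depend only on the configuration. Let $g$ be supported on depths at most $q-1$, with $\Phi g=\nu$. Let $f_0$ have entries $-\beta$ at $\gamma$, $1$ at $\Gamma$ and zeros elsewhere, so that $\Phi f_0=\alpha$. Since $\alpha\in\cA_p$, there is $f_1$, supported on depths at most $p$ and with the same entries at $\gamma$ and $\Gamma$, such that $\Phi f_1=0$. For $f\in\{f_0,f_1\}$,
$$
c_b^\top f=\Delta,\qquad f^\top Gg=0,\qquad g^\top Gg=\|\nu\|^2,\qquad g^\top Fg=0.
$$
Put $z=c_b^\top g$, $A_f=\|\Phi f\|^2+4\lambda f^\top Df$ and $B=6\lambda\rho\,g^\top Dg$. Evaluate the left inequality of (\ref{sand}) at $g$, and the right one at $sf+tg$ for real $s,t$. Since $\rho\geq1$, we obtain
$$
\kappa z^2\geq\|\nu\|^2-B/3,\qquad\kappa(s\Delta+tz)^2\leq s^2A_f+t^2(\|\nu\|^2+2B/3).
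$$
Consequently $\kappa s^2\Delta^2+2\kappa st\Delta z\leq s^2A_f+t^2B$ for all $s,t$. This implies
$$
\kappa\Delta^2\leq A_f,\qquad(\kappa\Delta^2)(\kappa z^2)\leq A_fB.
$$
If $B\leq\|\nu\|^2$, then $\kappa z^2\geq2\|\nu\|^2/3$ and we use the second bound. Otherwise we use the first. In both cases
$$
\kappa\Delta^2\leq\tfrac32A_f\min\{1,B/\|\nu\|^2\}.
$$
Now $B\leq C\rho\delta_{2q-2}=C\delta_{2q}$, $A_{f_1}\leq C\delta_{2p}$, and $A_{f_0}\leq C$ because $\delta_0\leq1$. Choosing the better $f$ and using $\kappa\geq L^{-2}$ gives $\Delta^2\leq C\psi_p^2\psi_q^2$. \qed

\subsection{Proof of Lemma \ref{l2}}
Write $\langle\cdot\rangle_0$ and $\langle\cdot\rangle_1$ for the two posterior averages. The density of $P_{X_0,X_1}$ with respect to $\bar Q=P_{X_0}\otimes Q$ is $\bar\cL=\langle\cL_\xi\rangle_0$. Bayes' formula gives $\bar\cL^2\langle R^2\rangle_1=\langle R^2\cL_\xi\cL_{\xi'}\rangle_0$. By Jensen's inequality, used twice,
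$$
(\E_1[R])^2=\left(\E_{\bar Q}[\bar\cL\langle R\rangle_1]\right)^2\leq\E_{\bar Q}[\bar\cL^2\langle R^2\rangle_1]=\E_0[R^2\cK].
$$
The last equality with $R=1$ is the formula for $\chi^2$. \qed

\subsection{Proof of Lemma \ref{l3}}
Let $h_j$ be the orthonormal Hermite polynomials. Mehler's formula states that, for $|\varrho|<1$,
$$
\sum_{j\geq0}\varrho^jh_j(u)h_j(v)=(1-\varrho^2)^{-1/2}\exp\left\{\frac{2\varrho uv-\varrho^2(u^2+v^2)}{2(1-\varrho^2)}\right\}.
$$
The $i$th factor of $\cL_{x,e}$ is thus $\sum_j(\mu/2)^jh_j(x_i)h_j(e^\top Z_i)$. Under $Q$, the expectation of $h_j(e^\top Z_i)h_l(e'^\top Z_i)$ is $(e^\top e')^j$ if $j=l$, and zero otherwise. So the $i$th factor of the required expectation is Mehler's sum at $(x_i,x_i')$ with $\varrho=\mu^2e^\top e'/4$. Since $|\varrho|\leq1/4$, its logarithm is at most $\varrho^2+\varrho x_ix_i'/(1-\varrho^2)$. Sum over $i$. \qed

\subsection{Proof of Theorem \ref{t2}}
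Constants in this proof depend only on $\cS$. We add two unobserved variables that change the causal effect by order $\psi_p\psi_q$, and show that they cannot be detected.

\medskip\noindent{\bf Step 1) An alternative configuration.}
Extend $\R^{r+1}$ by two orthonormal vectors $e_+,e_-$, and extend all moments by zero. If $p\geq1$, choose $u\in\R^{r+1}$ with $u\perp\cA_{p-1}$ and $u^\top\alpha=1$. If $p=0$, put $u=0$. Choose $v\in\R^{r+1}$ with $v\perp\cV_{q-2}$ and $v^\top\nu=1$. These choices are possible by the minimality of $p$ and $q$. They imply
\begin{align}\label{orth}
w_a^\top u=0,\qquad H_au\perp\cV_{p-2},\qquad v\perp\cV_{q-2}.
\end{align}
For a small constant $c_0\in(0,1)$, put $s=c_0\psi_p$ and $t=c_0\psi_q$. Keep $\gamma$ and the $w_a$, and define
\begin{align*}
\Gamma'&=\Gamma-1_{\{p=0\}}se_+,\\
H_a'&=(I+sue_+^\top)^\top H_a(I+sue_+^\top)+1_{\{a=1\}}\left\{e_-(e_++tv)^\top+(e_++tv)e_-^\top\right\}.
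\end{align*}
Call the result $\cS'$, and let
$$
\nu^\circ=\nu+\tau(e_+-su),\qquad\tau=-t/(1-st\,v^\top u).
$$
We have $(I+sue_+^\top)\nu^\circ=\nu+\tau e_+$, and $\nu^\circ$ is orthogonal to $e_-$, to $e_++tv$ and to every $w_a$. Hence $\Lambda'\nu^\circ=0$.

At $s=t=0$, the matrix $\Lambda'=\Lambda\oplus I_2$ has a one-dimensional kernel. For small $c_0$, its other $r+2$ eigenvalues therefore stay bounded away from zero, and its range is $(\nu^\circ)^\perp$. Also $\gamma^\top\nu^\circ$ is close to $\|\nu\|^2$, and $(\Gamma'-\beta\gamma)^\top\nu^\circ=-\tau s$. Thus $\cS'$ satisfies {\it C.1}--{\it C.3} for large $L_0$, with causal effect
\begin{align}\label{gap}
\beta'=\beta-\tau s/\gamma^\top\nu^\circ,\qquad|\beta'-\beta|\geq st/(2\|\nu\|^2).
\end{align}

\medskip\noindent{\bf Step 2) Laws with these configurations.}
Choose an orthonormal basis of $\R^{r+3}$ that contains $e_\pm$ and is adapted to $\cV_0\subset\cV_1\subset\cdots$. A basis vector has {\it level} $j$ if it lies in $\cV_j\cap\cV_{j-1}^\perp$, and level $\infty$ if it is orthogonal to every $\cV_j$. In particular, $e_\pm$ have level $\infty$. Since $H_a$ is symmetric and $H_a\cV_j\subset\cV_{j+1}$, it links only basis vectors whose levels differ by at most one or are both infinite.

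Write $z_e$ for the coordinates of $z\in\R^{r+3}$ other than $z_\pm$. By (\ref{orth}), the polynomials
\begin{align}\label{poly}
\gamma^\top z,\qquad\Gamma'^\top z,\qquad w_a^\top z+\tfrac12z^\top H_a'z
\end{align}
are linear combinations, with coefficients free of $s$ and $t$, of the following {\it terms}:
\begin{itemize}
\item $z_e$, with $e$ of level $0$;
\item $z_e\cdot z_{e'}$, with levels differing by at most one or both infinite;
\item $(sz_+)$, only if $p=0$;
\item $z_e\cdot(sz_+)$, with $e$ of level at least $p-1$;
\item $z_e\cdot(tz_-)$, with $e$ of level at least $q-1$;
\item $(sz_+)\cdot(sz_+)$ and $z_+\cdot z_-$.
\end{itemize}
Each term has one or two {\it factors}. We treat all occurrences as distinct, and let $N$ be their number. A factor $\phi$ has a basis direction $e_\phi$ and an amplitude $\mu_\phi\in\{1,s,t\}$. It is {\it new} if its direction is $e_+$ or $e_-$, and {\it old} otherwise. Under the alternative we use the amplitudes shown. Under the null we set all new amplitudes to zero, which turns (\ref{poly}) into the polynomials of $\cS$.

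Let $O:\R^{r+3}\to\R^K$ be a linear isometry. Independently for each factor, take a jointly normal pair with
$$
Z^\phi\sim N(0,I_K),\qquad X^\phi\sim N(0,1),\qquad\E[Z^\phi X^\phi]=\tfrac12\mu_\phi Oe_\phi.
$$
Put $Z=N^{-1/2}\sum_\phi Z^\phi$, which is standard normal, and $z=O^\top Z$. Define $T,Y,M_a$ by substituting $2\sqrt NX^\phi$ for each factor $\phi$ in (\ref{poly}). This substitution is the same map under both hypotheses.

By joint normality, $\E[2\sqrt NX^\phi|Z]=\mu_\phi e_\phi^\top z$, and the conditional covariances are constant. Products of two distinct $X^\phi$ have mean zero. Therefore, under the alternative,
$$
\E[T|Z]=\gamma^\top z,\quad\E[Y|Z]=\Gamma'^\top z,\quad\E[M_a|Z]=w_a^\top z+\tfrac12(z^\top H_a'z-{\rm tr}H_a').
$$
The same formulas without primes hold under the null. By Stein's identities, the two laws have configurations $\cS'$ and $\cS$. They satisfy {\it C.4} for large $L_0$. They also satisfy (\ref{model}), with $U$ the projection of $z$ onto the range of $\Lambda'$ or $\Lambda$. So both belong to $\mathcal Q$.

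Put $K_0=\lfloor K/(r+3)\rfloor$ and $\theta=(n/K_0)^{1/2}$. In Steps 3 and 4 we assume $\theta\leq\theta_0$, where $\theta_0<1$ is a small constant.

\medskip\noindent{\bf Step 3) Posterior overlaps.}
Choose $O$ at random: the images of the basis vectors are supported on disjoint blocks of $K_0$ coordinates, with independent uniform entries $\pm K_0^{-1/2}$.

For each term with two factors, draw an independent uniform vector $\sigma\in\{\pm1\}^n$, shared by both factors. For a term with one factor, put $\sigma=(1,\dots,1)$. Represent the variable of subject $i$ as $X_i^\phi=\sigma_i\bar X_i^\phi$, where the $\bar X_i^\phi$ are i.i.d.\ standard normal and independent of $O$ and the signs. Reveal all $\bar X_i^\phi$ and all $Z_i^\phi$. The signs cancel in every product, so the original sample is a function of these data. It suffices to bound the total variation distance for them.

Condition on $\bar X$, whose law is the same under both hypotheses. By Markov's inequality, with probability at least $0.99$,
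\begin{align}\label{four}
\sum_{i=1}^n(\bar X_i^\phi)^4\leq300Nn\quad\text{for every }\phi.
\end{align}
Assume (\ref{four}). Let $\xi$ consist of $O$ and all sign vectors. Given $\xi$, the blocks $(Z_i^\phi)_{i\leq n}$ are independent over $\phi$ and have the laws of Lemma \ref{l3}. For two values $\xi,\xi'$, define one overlap for each basis vector $e$, including $e_\pm$, and one for each factor $\phi$:
$$
y_e=K_0^{1/2}(Oe)^\top(O'e),\qquad y_\phi=n^{-1/2}\sum_{i=1}^n\sigma_i\sigma_i'(\bar X_i^\phi)^2.
$$
By Lemma \ref{l3}, the kernel $\cK_\phi$ of block $\phi$, in the sense of Lemma \ref{l2}, satisfies
\begin{align}\label{ker}
\log\cK_\phi\leq\mu_\phi^2\theta|y_{e_\phi}y_\phi|+\theta^2y_{e_\phi}^2.
\end{align}

Assign {\it heights} as follows. A basis vector of level $j$ has height $2j+1$. A term with one factor has height $0$. A term with two factors has height $2j+2$, where $j$ is the smaller level of its two directions. Factors, latent variables and overlaps inherit these heights. The list in Step 2 shows two facts.
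\begin{enumerate}
\item[(a)] An old factor and its direction have heights that differ by one or are both infinite.
\item[(b)] New factors written with $s$ have height at least $2p$, those written with $t$ have height at least $2q$, and the remaining two have infinite height.
\end{enumerate}

Let $S_h$ be the sum of the squared overlaps of height at least $h$. For two independent draws from the prior, every overlap of positive height is a Rademacher sum whose squared coefficients add up to at most $300N$. By sub-Gaussianity and H\"older's inequality, there is $c_1>0$ such that
\begin{align}\label{prior}
\E_{\rm prior}[\exp(3c_1S_1)]\leq2.
\end{align}
For a set $\cF$ of old factors, write $\E_\cF$ for the expectation over their blocks and two independent posterior draws given those blocks. Put $\ell_h=\max_\cF\log\E_\cF[\exp(c_1S_h)]$. We claim that, for small $\theta_0$,
\begin{align}\label{decay}
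\ell_h\leq2+n(C\theta^2)^h\quad(1\leq h<\infty),\qquad\ell_0\leq Cn,\qquad\ell_\infty\leq2,
\end{align}
where $C$ does not depend on $h$.

Fix $h\geq1$ and $\cF$. Let $\cF_0$ consist of those $\phi\in\cF$ for which both $\phi$ and $e_\phi$ have height below $h$. By (a), each remaining factor involves one overlap $y$ of height at least $h$, and another $y'$ of height at least $h-1$. In (\ref{ker}), use
$$
\theta|yy'|\leq\frac{c_1}{2N}y^2+\frac{N\theta^2}{2c_1}y'^2.
$$
For small $\theta_0$ this gives
$$
\sum_{\phi\in\cF\setminus\cF_0}\log\cK_\phi\leq c_1S_h+C\theta^2(S_{h-1}-S_h).
$$
The blocks in $\cF_0$ involve no latent variable of height $h$ or more. Under $\E_{\cF_0}$, the variable $S_h$ therefore has its prior law and is independent of $S_{h-1}-S_h$. Lemma \ref{l2} and (\ref{prior}) yield
$$
\E_\cF[\exp(c_1S_h)]\leq\left(2\,\E_{\cF_0}\left[\exp\{C\theta^2(S_{h-1}-S_h)\}\right]\right)^{1/2}.
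$$
For $h=1$, (\ref{four}) gives $S_0-S_1\leq Cn$, so $\ell_1\leq1+Cn\theta^2$ and $\ell_0\leq Cn$. For $h\geq2$, Jensen's inequality gives $\ell_h\leq1+C\theta^2\ell_{h-1}$. Take $\theta_0$ so small that $C\theta^2\leq1/2$, and iterate. Finally, let $h\to\infty$ and use $\ell_\infty\leq\ell_h$. This proves (\ref{decay}).

\medskip\noindent{\bf Step 4) The two hypotheses are close.}
The old blocks have the same joint law with $\xi$ under both hypotheses. Under the null, the new blocks are independent standard normal noise. By Lemma \ref{l2}, conditionally on $\bar X$,
$$
1+\chi^2=\E_{\cF}\Big[\prod_{\phi\ {\rm new}}\cK_\phi\Big],
$$
where $\cF$ is the set of all old factors. We have $s^2\theta|y_{e_\phi}y_\phi|\leq c_0^2(y_{e_\phi}^2+\psi_p^4\theta^2y_\phi^2)$, and likewise for $t$. The directions $e_\pm$ have infinite height. By (b) and (\ref{ker}),
$$
\sum_{\phi\ {\rm new}}\log\cK_\phi\leq\epsilon c_1\left(S_\infty+\psi_p^4\theta^2S_{2p}+\psi_q^4\theta^2S_{2q}\right),\qquad\epsilon=C(c_0^2+\theta_0).
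$$
If $\epsilon\leq1/3$, H\"older's inequality and (\ref{decay}) give
$$
\log(1+\chi^2)\leq\epsilon\left(\ell_\infty+\psi_p^4\theta^2\ell_{2p}+\psi_q^4\theta^2\ell_{2q}\right)\leq C\epsilon.
$$
The last step uses $\psi_j^4n\theta^{4j+2}\leq(\rho\theta^2)^{2j+1}$ and $\rho\theta^2=(n+K)/K_0\leq2r+7$. Choose $c_0$ and $\theta_0$ small. Including the probability that (\ref{four}) fails, the total variation distance between the two mixtures is then at most $0.1$.

Under the null mixture, $\cC$ contains $\beta$ with probability at least $1-\eta$, and contains $\beta'$ with probability at least $0.9-\eta$. It contains both with probability at least $1/2$. This must also hold for at least one value of $O$, and (\ref{gap}) gives the result.

\medskip\noindent{\bf Step 5) The case $\theta>\theta_0$.}
Now $\rho\leq C$, so $\psi_p\psi_q\leq Cn^{-1/2}$. Fix $O$ and take the null law of Step 2. Replace $Y$ by $Y+\Delta\gamma^\top z+\varepsilon$, where $\varepsilon$ is independent standard normal and $\Delta\in\{0,c_2n^{-1/2}\}$. Both laws belong to $\mathcal Q$ for large $L_0$, with causal effects $\beta+\Delta$. The law with $\Delta=0$ has configuration $\cS$. The Kullback--Leibler divergence between the two samples is at most $c_2^2\|\gamma\|^2/2$. For small $c_2$, Pinsker's inequality bounds the total variation distance by $0.1$, and we conclude as in Step 4. \qed

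\subsection{Proof of Proposition \ref{p2}}
Put $\bar\gamma=\gamma-\nu$. Form expressions as in Definition \ref{d2}, but start from $\bar\gamma,\alpha,w_1,\dots,w_d\in\R^r$. Since $H_a\nu=0$, those of depth at most $j$, other than $\bar\gamma$ and $\alpha$, span $\cA_j$. List the expressions by increasing depth and keep the first $r$. The list contains all expressions of depth below $j_0$ and none of depth above $j_0$.

Their determinant is a polynomial in the parameters. To see that it is not identically zero, index an orthonormal basis of $\R^r$ by the list. Set each listed starting vector equal to its basis vector. Let $H_a$ be the symmetric adjacency matrix joining $x$ and $H_ax$ whenever both are listed. By induction, each listed expression equals its own basis vector plus a combination of basis vectors of smaller depth. The determinant is then one.

For almost all parameters, the list is therefore a basis, and $H_1$ is invertible on $\R^r$. If $j_0\geq1$, either of $\alpha\in\cA_{j_0-1}$ and $\nu\in\cV_{j_0-1}$ would give a linear dependence in the list. In the second case, the coefficient of $\gamma$ in terms of $\gamma,\alpha$ and $\cA_{j_0-1}$ must be one, and we project onto $\R^r$. Hence $p,q-1\geq j_0$. On the other hand, $\cA_{j_0+1}\supset H_1\R^r=\R^r$ contains both $\alpha$ and $\bar\gamma$. Hence $p,q-1\leq j_0+1$. \qed

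\subsection{Proof of Proposition \ref{p3}}
Let $A_k^\top$ be the $k$th row of $A$, let $m$ be one of the links, and put $U^k=U-A_kZ_k$. This vector is independent of $Z_k$. By Taylor's formula,
$$
\E[Z_km(U)]=\E[Z_k\{m(U)-m(U^k)\}]=A_k^\top\E[\nabla m(U)]+O(K^{-1}).
$$
Thus $\|\Gamma-\Gamma^*\|$ and $\|w_a-w_a^*\|$ are $O(K^{-1/2})$.

For $k\neq l$, put $U^{kl}=U-A_kZ_k-A_lZ_l$. A function that does not involve $Z_k$, or does not involve $Z_l$, is orthogonal to $Z_kZ_l$. We may therefore replace $m(U)$ by its mixed second difference:
\begin{align*}
\E[Z_kZ_lm(U)]&=\E\left[Z_k^2Z_l^2\int_0^1\!\!\int_0^1A_k^\top\nabla^2m(U^{kl}+sA_kZ_k+tA_lZ_l)A_l\,ds\,dt\right]\\
&=A_k^\top\E[\nabla^2m(U)]A_l+O(K^{-3/2}).
\end{align*}
These errors form a matrix of Frobenius norm $O(K^{-1/2})$. On the diagonal, $\E[m_a(U)]=0$ gives
$$
(H_a)_{kk}=\E[(Z_k^2-1)\{m_a(U)-m_a(U^k)\}]=O(K^{-1/2}),
$$
and $(H_a^*)_{kk}=O(K^{-1})$. Hence $\|H_a-H_a^*\|=O(K^{-1/2})$. All these constants depend only on $L$.

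Passing to the starred moments thus changes each inner product of words of depth at most $J+1$ by $O(K^{-1/2})$. Since $K^{-1/2}\leq n^{-1/2}\leq\delta_0$, (\ref{good}) holds for the starred words with a larger $t_J$. Also $|\beta|\leq L^3$ still holds when $\Gamma^*=\Gamma$; in general, $\beta\gamma=\Gamma-\alpha$ and $\beta\|\nu^*\|^2=\nu^{*\top}\Gamma^*$, so it is enough to check $\|\Gamma^*\|\leq L^2$ or to argue as follows. The covariance of $Z$ is the identity, so $\|\Gamma\|\leq L$. By the Efron--Stein inequality, $\|\alpha\|^2\leq{\rm Var}(\E[m_0(U)|Z])\leq L^2\sum_k\|A_k\|^2\leq L^4$. Hence $|\beta|\leq(L+L^2)/\|\gamma\|\leq2L^3$. For this proposition we accordingly replace the interval $[-L^3,L^3]$ in the definition of $\hat\cC$ by $[-2L^3,2L^3]$. The rest of the proof of Theorem \ref{t1} uses only (\ref{good}), {\it C.1}--{\it C.3} and bounds on the norms of the words, so it applies to the starred configuration. \qed

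\end{document}
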